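# Delaunay Interpolation of Sparse Gaussian Data: Implicit Ridge Regression Outside the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract** Unless the number of observations is exponential in the dimension, a new Gaussian point almost always lies outside the convex hull of the data. Delaunay interpolation is then evaluated at the projection of that point onto the hull. This paper determines the resulting prediction for $n$ independent Gaussian points in $\mathbb R^d$ with arbitrary positive definite covariance $\Sigma$ and a query $y$ from the same distribution, when $n/d\to\infty$ and $n\le e^{cd}$ for a fixed $c<1/2$. For a Lipschitz function and bounded $\|\Sigma\|$, the prediction is asymptotically the conditional mean of the function on an explicit hyperplane through the ridge-shrunken query $\Sigma(\Sigma+\tau I)^{-1}y$. One scalar equation determines $\tau$. The number $K$ of vertices used has the order of the ridge degrees of freedom. The prediction retains a fraction $(2+o(1))/K$ of the noise variance, and this fraction tends to zero for every covariance. The underlying bound is nonasymptotic and follows from an exact formula for the law of the face of a Gaussian polytope nearest to a given point.

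**Keywords** interpolation · extrapolation · high dimension · ridge regression · benign overfitting

## 1 Introduction

Delaunay interpolation has no parameters to tune, expresses each prediction as a convex combination of observed responses, and can be computed in dozens of dimensions [10]. Lux et al. [15] found that it and related interpolants compete with regression on noisy data with $\log_d n\le5$. They suggested sparsity as the reason, and they proved a deterministic error bound for linear interpolation on a simplex.

With so little data, however, a new point is rarely inside any simplex [4]. The DELAUNAYSPARSE software handles such a point by projecting it onto the convex hull [9,10]. The accuracy of the method on sparse data is therefore the accuracy of this projection step.

Existing theory says little about that step. Belkin, Hsu, and Mitra [7] showed that simplicial interpolation of uniformly distributed data retains at most a fraction $2/(d+2)$ of the noise variance as $n\to\infty$ with $d$ fixed. Their bound charges a constant error to every query outside the hull. Liu and Yin [14] also fix the dimension, and use the nearest neighbor outside the hull. Chang, Gillette, and Maulik [9] extend the bound of [15] by adding the Lipschitz constant times the distance to the hull, a term that can diverge even when the error tends to zero.

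The projection weights are also the synthetic control weights of econometrics [1], whose connection to Delaunay triangulations appears in [2]. Ferman [12] and Hirshberg [13] show that noise in the coordinates spreads these weights, and Spiess et al. [16] study the effect of adding points. For least squares, it is known that interpolation of noise can be harmless [6] and can act as ridge regression [11]. Random polytopes are known to resemble floating bodies [5], which are ellipsoids in the Gaussian case. These results do not identify the face that contains the projection or the weights on its vertices, and a prediction depends on both.

This paper describes the face, the weights, and the prediction for Gaussian data with any positive definite covariance. Suppose that the query has the same distribution as the data, $n/d\to\infty$, and $n\le e^{cd}$ with $c<1/2$. Then the following hold.

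1. For a Lipschitz function, the prediction is close to the mean of the function over an entire hyperplane. The error is negligible relative to the Lipschitz constant times $\|\Sigma\|^{1/2}$. For a linear function this mean is a ridge regression prediction.
2. The factor $2/(d+2)$ becomes $2/K$, where $K$ has the order of the degrees of freedom of the same ridge regression. Noise is averaged away with no condition on the spectrum.

A model with $n=\lceil d^\alpha\rceil$, finitely many relevant features, and isotropic irrelevant features is then solved explicitly. In that model affine functions are learned below a sharp threshold on the variance of the irrelevant features, and no other Lipschitz function of the relevant features is learned.

Sections 2 and 3 describe the two approximation methods, and Section 4 defines the quantities that connect them. Section 5 proves the main theorem. Section 6 applies it to three data models, Section 7 discusses its meaning and limits, and Section 8 concludes.

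## 2 Ridge Regression

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and use its eigenvectors as coordinates. For $\tau>0$ define
$$A_\tau=\Sigma(\Sigma+\tau I)^{-1},\qquad B_\tau=I-A_\tau,\qquad k(\tau)=\operatorname{tr}A_\tau .$$
If $X\sim N(0,\Sigma)$ and $f$ is linear, the vector $b$ minimizing $\mathbb E(f(X)-b\cdot X)^2+\tau\|b\|^2$ predicts $f(A_\tau y)$ at $y$. This is population ridge regression, and $k(\tau)$ is its number of degrees of freedom.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Delaunay Interpolation

Let $x^{(1)},\dots,x^{(n)}$ be independent $N(0,\Sigma)$ points with convex hull $\mathcal P$, and fix a query $y\in\mathbb R^d$. If $y\notin\mathcal P$, its projection onto $\mathcal P$ lies in the relative interior of a face. Almost surely this face is a simplex with $K\le d$ vertices, written $\Sigma^{1/2}G_1,\dots,\Sigma^{1/2}G_K$ in the order of their indices. The projection has unique barycentric weights $w\in(0,1]^K$, and the prediction is
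$$\hat f(y)=\sum_{i=1}^K w_i f(\Sigma^{1/2}G_i).$$
Every triangulation of the data gives this same value.

Suppose the responses carry independent centered errors of variance $\sigma^2$, independent of the points. Given the points, the prediction then acquires a centered error of variance $\sigma^2\|w\|^2$. It is therefore enough to determine $\hat f(y)$ and $\|w\|^2$.

## 4 Measuring Sparsity

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\psi=-\log\bar\Phi$. The Mills ratio bounds give $x\le\psi'(x)\le x+1/x$ for $x>0$. Define
$$\xi=\Sigma^{-1/2}y,\qquad m_\tau=A_\tau\xi,\qquad t(\tau)=\|m_\tau\|,\qquad \kappa(\tau)=m_\tau^TB_\tau m_\tau\le t(\tau)^2 .$$
Differentiating in $\tau$ gives
$$\tau m_\tau'=-B_\tau m_\tau,\qquad \tau\,(t^2/2)'=-\kappa,\qquad \tau k'=-\operatorname{tr}A_\tau B_\tau,\qquad |\tau\kappa'|\le2\kappa. \tag{1}$$

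If $y\in\mathcal P$, some point $\Sigma^{-1/2}x^{(i)}$ has component at least $\|\xi\|$ in the direction of $\xi$. Hence
$$\Pr(y\in\mathcal P)\le n\bar\Phi(\|\xi\|). \tag{2}$$

Suppose $n\bar\Phi(\|\xi\|)<d$. As $\tau$ increases, $t(\tau)$ decreases from $\|\xi\|$ to $0$ and $k(\tau)$ decreases from $d$ to $0$. There is consequently a unique $\tau_*>0$ with
$$n\,\bar\Phi\big(t(\tau_*)\big)=k(\tau_*). \tag{3}$$
A star denotes evaluation at $\tau_*$.

Let $H$ be the hyperplane through $A_*y$ with normal $y-A_*y$. It is the image under $\Sigma^{1/2}$ of $m_*+m_*^\perp$. Equation (3) says that the expected number of data points beyond $H$ equals the ridge degrees of freedom. (A related balance between active constraints and violated probability mass is known in sample compression [8].) The conditional mean of $f(X)$ given $X\in H$ is
$$f_H=\mathbb E f\big(\Sigma^{1/2}(m_*+P_*Z_0)\big),$$
where $Z_0\sim N(0,I)$ and $P_*$ is the orthogonal projection onto $m_*^\perp$. This conditional law has mean $A_*y$ and covariance $\Sigma-(A_*y)(A_*y)^T/t_*^2$. In particular, $f_H=f(A_*y)$ for affine $f$.

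Finally, let $M=\max_j(\xi_1^2+\dots+\xi_j^2)/j$. The standing assumptions are
$$n\ge3d,\qquad n\bar\Phi(\|\xi\|)<d,\qquad t_*\ge\max(M,C_0), \tag{4}$$
where $C_0$ is a sufficiently large absolute constant. Section 6.1 verifies them for random queries. The diagonal entries of $A_\tau$ are nonincreasing, so summation by parts gives
$$t(\tau)^2\le\xi^TA_\tau\xi\le Mk(\tau)\le t_*k(\tau). \tag{5}$$
In particular $k_*\ge t_*$. Errors will be measured by
$$\delta=\frac1{t_*}+\sqrt{\frac{\log k_*}{k_*}} .$$

## 5 Theoretical Analysis

The analysis begins with an exact formula for the law of the nearest face. The formula shows that, up to polynomial factors in probability, the face can be generated from independent random variables. Standard concentration inequalities then apply.

Given $\tau>0$, $K\ge1$, $u\in(0,\infty)^K$, and a matrix $Z\in\mathbb R^{d\times K}$ with columns $Z_i$, define
$$\begin{gathered}
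S=\textstyle\sum_iu_i,\qquad w=u/S,\qquad \eta=Zw,\qquad g=\eta/\|w\|,\\
m=A_\tau(\xi-\eta),\qquad s=\|m\|,\qquad e=m/s,\qquad P=I-ee^T,\\
h=s+e\cdot\eta,\qquad G_i=he+PZ_i,\qquad \Gamma=sS,\qquad \omega=e\cdot g+S\|w\| .
\end{gathered} \tag{6}$$
Let $V$ have columns $\Sigma^{1/2}(G_i-G_K)$ for $i<K$, and put
$$W=s\big(s+S\|w\|^2\big)\frac{\det B_\tau\,\det(V^TV)}{\tau^{K-1}(K-1)!},\qquad
p_\theta(K,u)=\binom nK\Phi(\theta)^{n-K}\prod_{i=1}^K\phi(\theta+u_i).$$
An empty determinant equals one. For fixed $\theta$, the density $p_\theta$ describes the number $K$ of exceedances of $\theta$ among $n$ standard normal variables, together with their overshoots $u_i$.

Below, $Z$ is standard Gaussian. Then $g$ is standard Gaussian and independent of $Z^\perp=Z-\eta w^T/\|w\|^2$.

**Lemma 1** Let $n$, $d$, $\Sigma$, and $y$ be arbitrary. On the event $y\notin\mathcal P$, let $K,w,G$ be as in Section 3, let $y-r$ be the projection of $y$, and put $h=r\cdot(y-r)/\|\Sigma^{1/2}r\|$. Given the data, draw $\Gamma\sim\mathrm{Gamma}(K,1)$ and $\omega\sim N(0,1)$ independently. Then for every measurable $\Psi\ge0$,
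$$\mathbb E\big[\Psi(K,w,G,h,\Gamma,\omega);\,y\notin\mathcal P\big]
=\sum_{K=1}^{\min(d,n)}\int_0^\infty\!\!\int_{(0,\infty)^K}\mathbb E_Z\big[\Psi\,W\,p_h(K,u)\big]\,du\,\frac{d\tau}{\tau},$$
where the arguments of $\Psi$ on the right are given by (6).

*Proof.* By symmetry it suffices to treat the face spanned by the first $K$ points and multiply by $\binom nK$. The equations
$$\sum_iw_ix^{(i)}+r-y=0,\qquad r\cdot(x^{(i)}-x^{(K)})=0\quad(i<K) \tag{7}$$
describe projection onto the affine hull of these points. With $\sum_i w_i=1$, they almost surely have one solution, and it has $r\ne0$. Their Jacobian in $(r,w_1,\dots,w_{K-1})$ has absolute determinant $\det(V^TV)$.

Write
$$b=\Sigma^{1/2}r,\quad e=b/\|b\|,\quad a=\Sigma^{-1/2}(y-r),\quad h=e\cdot a,\quad P=I-ee^T.$$
The solution gives the nearest face exactly when $w>0$ and every other point satisfies $e\cdot\Sigma^{-1/2}x^{(j)}<h$, up to a null event. The latter condition has probability $\Phi(h)^{n-K}$.

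For fixed $(r,w)$, equations (7) say that $e\cdot G_i=h$ for all $i$ and $PGw=Pa$. The density of their left sides at zero is therefore
$$(\det\Sigma)^{-1/2}\,\|b\|^{-(K-1)}\,\phi(h)^K\,q(Pa),$$
where $q$ is the density of $N(0,\|w\|^2I)$ on $e^\perp$. Conditionally on (7),
$$G_i=he+P\big(w_ia/\|w\|^2+Z_i^\perp\big).$$

The Kac–Rice formula [3, Theorems 6.2 and 6.4] applies to smooth Gaussian fields with nondegenerate values and zeros. It expresses the expected weighted number of zeros as the integral of the density at zero times the conditional mean of the weight multiplied by the absolute Jacobian. Here the contribution of faces with $K$ vertices is
$$\binom nK\iint(\det\Sigma)^{-1/2}\|b\|^{-(K-1)}\phi(h)^K\Phi(h)^{n-K}q(Pa)\,\mathbb E\big[\Psi\det(V^TV)\big]\,dr\,dw. \tag{8}$$
Both sides define measures, so the identity extends from bounded continuous weights to all measurable $\Psi\ge0$.

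Now define $s,S>0$ by
$$sS=\Gamma,\qquad (h-s)/\|w\|+S\|w\|=\omega .$$
After substituting $S=\Gamma/s$, the left side of the second equation decreases from $+\infty$ to $-\infty$ in $s$. The solution is thus unique, and the Jacobian is $(s+S\|w\|^2)/\|w\|$. Completing squares gives
$$\phi(h)^K\,\frac{\Gamma^{K-1}\exp(-\Gamma)}{(K-1)!}\,\phi(\omega)
=\frac{(sS)^{K-1}}{(K-1)!}\;\phi\Big(\frac{h-s}{\|w\|}\Big)\prod_i\phi(h+Sw_i). \tag{9}$$

Set $\tau=\|b\|/s$, $m=se$, $\eta=a-m$, and $u=Sw$. Since $a=\xi-\tau\Sigma^{-1}m$, it follows that $m=A_\tau(\xi-\eta)$. Also $P\eta=Pa$ and $e\cdot\eta=h-s$, so
$$q(Pa)\,\|w\|^{-1}\phi\big((h-s)/\|w\|\big)$$
is the $N(0,\|w\|^2I_d)$ density at $\eta$. Integrating against this density makes $Z=\eta w^T/\|w\|^2+Z^\perp$ standard Gaussian, and all the relations (6) hold.

Polar coordinates give
$$dr\,ds=(\det\Sigma)^{-1/2}\tau^{d-1}s\,d\tau\,dm.$$
Moreover $dm=\det A_\tau\,d\eta$ and $S^{K-1}dS\,dw=du$. Substitute these identities and (9) into (8), and use $\|b\|=\tau s$ and $\tau^d\det A_\tau/\det\Sigma=\det B_\tau$. This gives the stated formula. □

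The variables $\Gamma$ and $\omega$ were chosen to turn the weights into Gaussian overshoots, a form suggested by the auxiliary problems of the Gaussian min-max method [17]. The next lemma uses the connection between determinants and ridge degrees of freedom that also underlies [11]. Subscripts $\tau$ on $A$ and $B$ are dropped, and $k=k(\tau)$.

**Lemma 2** Let $\beta=\exp\big(-(\sqrt K-\sqrt k)^2/2\big)$. For fixed $\tau$, $u$, and $1\le K\le d$,
$$\mathbb E_Z[W^2\mid\eta]^{1/2}\le CK\Big(1+\frac Ss\Big)\beta\,\Big[m^TBm\,\big(1+k+\|A^{1/2}Pg\|^2\big)+(m^TBPg)^2\Big].$$

*Proof.* Work in an eigenbasis of $P\Sigma P$ on $e^\perp$, with eigenvalues $\mu_j$, and put $\alpha_j=\mu_j/(\mu_j+\tau)$. Interlacing gives $k-1\le\sum_j\alpha_j\le k$. The block determinant and inverse formulas for $B^{-1}=I+\Sigma/\tau$ give, for $v\perp e$,
$$\det B=(e^TBe)\prod_j(1-\alpha_j),\qquad \sum_j\alpha_jv_j^2=v^TAv+\frac{(v^TBe)^2}{e^TBe}. \tag{10}$$
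For $K=1$ the claim follows from $\prod_j(1-\alpha_j)\le \exp(1-k)\le C\beta$.

Let $K\ge2$. Choose a matrix $U$ whose columns are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$, with every column except the first orthogonal to $w$. Given $\eta$, the columns of $PZU$ are independent. The first has the form $v=cPg+\sqrt{1-c^2}\,PZ_0$, with $|c|\le1$ and $Z_0$ standard Gaussian. The others are standard Gaussian in $e^\perp$. By the Cauchy–Binet formula,
$$\det(V^TV)=K\sum_{|J|=K-1}\Big(\prod_{j\in J}\mu_j\Big)\det\big((PZU)_J\big)^2 .$$
Each squared minor is distributed as $\|v_J\|^2\prod_{i=1}^{K-2}\chi_i^2$ with independent factors. Its second moment is at most $3K(K-1)/2$ times its squared mean. Minkowski's inequality therefore gives
$$\mathbb E[W^2\mid\eta]^{1/2}\le2K\,\mathbb E[W\mid\eta].$$

Let $\mathcal J$ contain each index $j$ independently with probability $\alpha_j$. The squared minor has conditional mean $(K-2)!\,\|v_J\|^2$, so (10) yields
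$$\mathbb E[W\mid\eta,v]=\frac K{K-1}\,s\big(s+S\|w\|^2\big)(e^TBe)\sum_j\alpha_jv_j^2\,\Pr\big(|\mathcal J\setminus\{j\}|=K-2\big).$$
By Chernoff's bound, a sum of independent Bernoulli variables with mean $\mu$ equals $i$ with probability at most $\exp(-(\sqrt i-\sqrt\mu)^2)$. Here $i=K-2$ and $k-2\le\mu\le k$, so each probability is at most $C\beta$. Finally,
$$\mathbb E\Big[\sum_j\alpha_jv_j^2\Bigm|\eta\Big]\le\sum_j\alpha_j(Pg)_j^2+k.$$
Apply the second identity in (10) and $m=se$. □

From here on, assume (4). For $\tau>0$ and $\theta\ge0$, let $Q_{\tau,\theta}$ be the law under which $(K,u)$ has density $p_\theta$, the matrix $Z$ is conditionally standard Gaussian, and the other variables are given by (6). Put
$$N=n\bar\Phi(\theta),\qquad R=t_*+k(\tau)+\theta+N,\qquad \ell=100\log R .$$
Let $\mathcal C$ be the event that $K\ge1$ and
$$|\sqrt K-\sqrt k|\le\sqrt\ell,\qquad 0\le h\le\theta\le h+\frac1{1+h},\qquad h\le s+\|w\|\sqrt\ell. \tag{11}$$

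**Lemma 3** Let $\mathcal E$ be an event determined by $(K,w,G)$. If $Q_{\tau,\theta}(\mathcal E\cap\mathcal C)\le CR^{-50}$ for all $\tau>0$ and $\theta\ge0$, then $\Pr(\mathcal E,\ y\notin\mathcal P)\le Ct_*^{-2}$.

*Proof.* Let $\mathcal T$ be the event that $h\ge0$, $\Gamma\ge t_*^{-2}$, and $|\omega|\le2\sqrt{\log t_*}$. If $h<0$ then $0\notin\mathcal P$. Wendel's theorem [18] gives
$$\Pr(0\notin\mathcal P)=2^{1-n}\sum_{j<d}\binom{n-1}j,$$
which is at most $\exp(-(n-1)/18)$ when $n\ge3d$. Since $n\ge k_*\ge t_*$, discarding the complement of $\mathcal T$ costs at most $Ct_*^{-2}$.

For $h\ge0$ and $0\le\theta-h\le1/(K(1+h)+S)$, the definition of $p$ gives $p_h\le3p_\theta$. Average this inequality over that interval of $\theta$ in Lemma 1. On $\mathcal T$ the last condition in (11) holds, because $h-s=\|w\|(\omega-S\|w\|)$. Hence
$$\Pr(\mathcal E\cap\mathcal T,\ y\notin\mathcal P)\le\int_0^\infty\!\!\int_0^\infty\mathbb E_{Q_{\tau,\theta}}\big[\beta Y\mathbf 1_{\mathcal E\cap\mathcal C'}\big]\,d\theta\,\frac{d\tau}\tau, \tag{12}$$
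where $\mathcal C'$ is $\mathcal C$ without the first condition in (11), and
$$Y=3\big(K(1+\theta)+S\big)\,\beta^{-1}W\,\mathbf 1_{\mathcal T}\mathbf 1_{1\le K\le d}.$$

Put $\rho=\kappa(\tau)+\operatorname{tr}AB$. On $\mathcal T$,
$$S/s=S^2/\Gamma\le t_*^2S^2,\qquad |e\cdot g|\le t_*+S.$$
Since $Pg=g-(e\cdot g)e$, the bracket in Lemma 2 is at most
$$C\,m^TBm\,\big(1+k+g^TAg+(e\cdot g)^2\big)+C(m^TBg)^2 .$$
Furthermore,
$$m^TBm\le2\kappa(\tau)+2g^TABg,\qquad |m^TBg|\le|m_\tau^TBg|+g^TABg.$$
Every fixed moment norm of a nonnegative Gaussian quadratic form is at most a constant times its trace. Every fixed moment norm of $K$ or $S$ is at most a constant times $1+N$. On $\mathcal T$, the bracket thus has fixed moment norms of order at most $\rho R^2$. Lemma 2 and Hölder's inequality give
$$\|Y\|_{L^2(Q_{\tau,\theta})}\le C\rho R^9.$$

On $\mathcal C'\setminus\mathcal C$ one has $\beta\le R^{-50}$. By the Cauchy–Schwarz inequality, the expectation in (12) is at most $C\rho R^{-16}$. Substitute $x=t(\tau)^2/2+k(\tau)$. Then $|dx|=\rho\,d\tau/\tau$ by (1), and $x\le R^2$ by (5). So (12) is at most
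$$C\int_0^\infty\!\!\int_0^\infty\max(t_*,\sqrt x,\theta)^{-16}\,d\theta\,dx\le Ct_*^{-13}. \qquad\square$$

The next lemma shows that the conditions (11) force (3) to hold approximately. Write $e_\tau=m_\tau/t(\tau)$.

**Lemma 4** For each $\tau>0$ and $\theta\ge0$, outside an event of $Q_{\tau,\theta}$-probability at most $CR^{-50}$, the event $\mathcal C$ implies
$$\Big|\log\frac K{k_*}\Big|\le C\Big(\delta+\frac1{1+\kappa_*}\Big),\qquad \big|K\|w\|^2-2\big|\le C\delta,\qquad |t(\tau)-t_*|\le C\delta, \tag{13}$$
and
$$\|A\eta\|\le C,\qquad \|w\|\sqrt\ell+\|w\|^2\sqrt k+|e\cdot\eta|+|e_\tau\cdot\eta|+|e_\tau\cdot A\eta|\le C\delta. \tag{14}$$

*Proof.* Chernoff's bound and Gaussian concentration show that, except with probability $CR^{-50}$,
$$\begin{gathered}
|\sqrt K-\sqrt N|\le\sqrt\ell,\qquad \|A^{1/2}g\|\le\sqrt k+\sqrt\ell,\\
|e_\tau\cdot g|\le\sqrt\ell,\qquad |e_\tau\cdot Ag|\le\sqrt\ell,\qquad |m_\tau^TBg|\le\sqrt{\ell\kappa(\tau)} .
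\end{gathered} \tag{15}$$

Given $K$, the variables $(1+\theta)u_i$ are independent and identically distributed. They have uniformly exponential tails and mean bounded away from zero. The ratio $c(\theta)=\mathbb Eu_1^2/(\mathbb Eu_1)^2$ is bounded. It equals $2+O(\theta^{-2})$ for $\theta\ge1$, because $\theta u_1$ has density proportional to $\exp(-x-x^2/(2\theta^2))$. Truncate these variables at $C\ell$, noting that $K\le CR$ by (15), and apply Bernstein's inequality to them and their squares. Except with probability $CR^{-50}$,
$$K\ge\ell^5\quad\Longrightarrow\quad\big|K\|w\|^2-c(\theta)\big|\le C\sqrt{\ell/K}. \tag{16}$$

Assume (11), (15), and (16). The rest of the proof is deterministic.

*Coarse bounds.* These assumptions give $N\le2k+8\ell$ and
$$\theta\le t(\tau)+\|w\|(\sqrt k+2\sqrt\ell)+1. \tag{17}$$
With (5) and $\|w\|\le1$, this implies $R\le C(t_*+k+\ell)$. Since $R\ge C_0$ is large, $R\le C(t_*+k)$.

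Suppose $k\le t_*/4$. Then $t(\tau)\le t_*/2$ by (5), so (17) gives $\theta<t_*$ and hence $N>k_*\ge t_*$. This contradicts $N\le t_*/2+8\ell$.

Therefore $k>t_*/4$, $R\le Ck$, and $\ell\le C\log k$. With $\varepsilon=\sqrt{(\log k)/k}$, it follows that
$$K/k=1+O(\varepsilon),\qquad N/k=1+O(\varepsilon),\qquad \|w\|^2\le C/k,\qquad \eta^TA\eta\le C .$$
Now (17) gives $\theta\le t(\tau)+C$. If $t(\tau)<t_*/2$, then $k<k_*$ and $\theta\le t_*-1$. This forces $N>2k_*>2k$, a contradiction. Thus $t(\tau)\ge t_*/2$. Since $|s-t(\tau)|\le\|A\eta\|\le C$,
$$|e\cdot\eta|=\frac{|m_\tau\cdot\eta-\eta^TA\eta|}{s}\le C\Big(\varepsilon+\frac1{t_*}\Big). \tag{18}$$

*The balance equation.* Expanding $h=s+e\cdot\eta$ gives
$$h^2=t(\tau)^2+2m_\tau^TB\eta-\eta^T(2A-A^2)\eta+(e\cdot\eta)^2 .$$
Since $0\le\theta^2-h^2\le2$, it follows that
$$|\theta^2-t(\tau)^2|\le C\big(1+\varepsilon\sqrt{\kappa(\tau)}\big).$$
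In particular $\theta\ge t_*/4$. By (3) and the definition of $N$,
$$\psi(t(\tau))-\psi(t_*)+\log(k/k_*)=\psi(t(\tau))-\psi(\theta)+\log(k/N).$$
The quantities $\psi(t(\tau))-\psi(t_*)$ and $\log(k/k_*)$ have the same sign, because $t$ and $k$ both decrease. The bounds on $\psi'$ now yield
$$\tfrac12|t(\tau)^2-t_*^2|+|\log(k/k_*)|\le C\big(1+\varepsilon\sqrt{\kappa(\tau)}\big). \tag{19}$$

*Stability.* Let $\Delta=|\log(\tau/\tau_*)|$ and $\bar\kappa=\max(\kappa(\tau),\kappa_*)$. By (1),
$$\tfrac12|t(\tau)^2-t_*^2|\ge\tfrac12\bar\kappa\big(1-\exp(-2\Delta)\big),\qquad |\log(k/k_*)|\le\Delta .$$
If $\bar\kappa$ exceeds a sufficiently large constant, (19) gives $\Delta\le C(\varepsilon+1/\bar\kappa)$. Otherwise the right side of (19) is bounded. In both cases
$$|\log(k/k_*)|\le C\Big(\varepsilon+\frac1{1+\kappa_*}\Big).$$
Thus $k$ and $k_*$ agree up to a constant factor, and $\varepsilon\le C\delta$.

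The first claim in (13) follows. The second follows from (16) and $\theta\ge t_*/4$. The third follows on dividing (19) by $t(\tau)+t_*$ and using $\kappa(\tau)\le t(\tau)^2$. Finally, (14) follows from (15), (18), and $\|w\|^2\le C/k$. □

**Theorem** Let $x^{(1)},\dots,x^{(n)}$ be independent $N(0,\Sigma)$ points, let $y$ be a fixed query for which (4) holds, and let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz. The probability that $y\notin\mathcal P$ and at least one of the following bounds fails is at most $Ct_*^{-2}$:
$$\big|\hat f(y)-f_H\big|\le C\delta L\sqrt{\lambda_1},\qquad
\big|K\|w\|^2-2\big|\le C\delta,\qquad
\Big|\log\frac K{k_*}\Big|\le C\Big(\delta+\frac1{1+\kappa_*}\Big).$$
Consequently, all three hold with probability at least $1-n\bar\Phi(\|\xi\|)-Ct_*^{-2}$.

*Proof.* Rescale so that $\lambda_1=L=1$. Then $F(z)=f(\Sigma^{1/2}z)$ is 1-Lipschitz. By Lemma 3 it suffices to prove the bounds under each $Q_{\tau,\theta}$, on $\mathcal C$, outside an event of probability $CR^{-50}$. Lemma 4 supplies the last two bounds, along with (13) and (14). The first bound takes three comparisons.

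*Fixing the normal direction.* Put $P_\tau=I-e_\tau e_\tau^T$ and $G_i'=m_\tau+P_\tau(Z_i-A\eta)$. By (6),
$$G_i-G_i'=(e\cdot\eta)e-(e_\tau\cdot A\eta)e_\tau+(P-P_\tau)\Big(\frac{w_i\eta}{\|w\|^2}+Z_i^\perp\Big).$$
Given $w$ and $\eta$, Gaussian concentration shows that, except with probability $R^{-50}$,
$$\sum_iw_i\|(P-P_\tau)Z_i^\perp\|\le\|P-P_\tau\|_F\big(1+\|w\|\sqrt\ell\big).$$
Also
$$\|P-P_\tau\|_F\le\frac{\sqrt2\,\|A\eta\|}{t(\tau)}\le\frac C{t_*},\qquad \|(P-P_\tau)\eta\|\le|e\cdot\eta|+|e_\tau\cdot\eta|.$$
Together with (14), these inequalities give $\sum_iw_i\|G_i-G_i'\|\le C\delta$.

*Averaging over the vertices.* Given $w$, the function $Z\mapsto\sum_iw_iF(G_i')$ is $2\|w\|$-Lipschitz. Except with probability $2R^{-50}$, it lies within $2\|w\|\sqrt\ell\le C\delta$ of its conditional mean.

Given $w$, the vector $G_i'-m_\tau$ is centered Gaussian on $e_\tau^\perp$ with covariance
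$$T_i=P_\tau\big(I-2w_iA+\|w\|^2A^2\big)P_\tau .$$
Coupling $T_i^{1/2}Z_0$ with $P_\tau Z_0$ gives
$$\big|\mathbb E[F(G_i')\mid w]-\mathbb EF(m_\tau+P_\tau Z_0)\big|\le\|T_i^{1/2}-P_\tau\|_F\le\|T_i-P_\tau\|_F\le(2w_i+\|w\|^2)\sqrt k .$$
The weighted sum of these errors is $3\|w\|^2\sqrt k\le C\delta$. Hence
$$\big|\hat f(y)-\mathbb EF(m_\tau+P_\tau Z_0)\big|\le C\delta.$$

*Replacing $\tau$ by $\tau_*$.* For every value of the ridge parameter,
$$\|\Sigma^{1/2}B_\tau m_\tau\|^2=\tau\,m_\tau^TA_\tau B_\tau m_\tau\le\frac{\tau}{1+\tau}\,\kappa(\tau)\le\frac{\kappa(\tau)^2}{t(\tau)^2}.$$
The last step holds because $\tau/(1+\tau)$ is the least eigenvalue of $B_\tau$. By (1), this says $\|\Sigma^{1/2}m_\tau'\|\le|t'(\tau)|$. Integrating gives
$$\|\Sigma^{1/2}(m_\tau-m_*)\|\le|t(\tau)-t_*|\le C\delta .$$
All diagonal entries of $A_\tau$ are positive and decrease with $\tau$, so
$$\|m_\tau-m_*\|^2\le|t(\tau)^2-t_*^2|\le C\delta t_*.$$
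Therefore $\|P_\tau-P_*\|_F\le\sqrt2\,\|m_\tau-m_*\|/t_*\le C\delta$. It follows that $|\mathbb EF(m_\tau+P_\tau Z_0)-f_H|\le C\delta$, which proves the first bound. The final assertion follows from (2). □

The theorem reduces the prediction to the scalar equation (3). The interpolant shrinks the query to $A_*y$ and averages over vertices spread across the hyperplane through that point. Their number has the order of $k_*$, and is asymptotic to $k_*$ when $\kappa_*\to\infty$. None of the constants depends on the dimension or the conditioning of $\Sigma$.

## 6 Data Models and Analysis

In the first two subsections the query is an independent $N(0,\Sigma)$ point, and limits are in probability.

### 6.1 Arbitrary Covariance ($d\ll n\le e^{cd}$)

**Corollary 1** Suppose $n/d\to\infty$ and $n\le e^{cd}$ for a fixed $c<1/2$. For every sequence of positive definite covariances and $L$-Lipschitz functions,
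$$\frac{\hat f(y)-f_H}{L\sqrt{\lambda_1}}\to0,\qquad K\|w\|^2\to2,\qquad \|w\|^2=O_P\Big(\frac1{\log n}\Big).$$
Moreover, $k_*/C\le K\le Ck_*$ with probability tending to one.

*Proof.* The vector $\xi$ is standard Gaussian and $d\to\infty$. Thus $\|\xi\|^2/d\to1$ and $n\bar\Phi(\|\xi\|)\to0$. Since $\bar\Phi(t_*)=k_*/n\le d/n$, it follows that $t_*\to\infty$. The strong law of large numbers shows that $M$ is bounded in probability, uniformly in $d$.

Hence (4) holds with probability tending to one, $\delta\to0$, and the theorem applies conditionally on $y$. Finally, (3) and (5) give
$$\log n=\log k_*+\psi(t_*)\le k_*+t_*^2\le(1+M)k_*. \qquad\square$$

The interpolant fits every noisy response exactly, yet the contribution of noise to a new prediction vanishes for every covariance. For least squares interpolation, the corresponding conclusion requires conditions on the spectrum [6].

### 6.2 Few Relevant Features ($n=\lceil d^\alpha\rceil$)

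Fix $\alpha>1$, a positive definite $q\times q$ matrix $\Lambda$, and a Lipschitz function $f$ of the first $q$ coordinates. Let $\Sigma=\operatorname{diag}(\Lambda,\gamma_dI_{d-q})$ with $\gamma_d>0$. Write $y'$ for the first $q$ coordinates of $y$.

**Corollary 2** Let $n=\lceil d^\alpha\rceil$, and suppose that
$$\gamma_d\sqrt{\frac d{(2\alpha-1)\log d}}\to\tau_0\in[0,\infty).$$
Then, with $Z'\sim N(0,\Lambda)$,
$$\frac K{\sqrt{(2\alpha-1)\,d\log d}}\to1,\qquad
\hat f(y)-\mathbb E_{Z'}f\big(\Lambda(\Lambda+\tau_0I)^{-1}y'+Z'\big)\to0 .$$
For nonconstant $f$, the error $\hat f(y)-f(y')$ tends to zero if and only if $\tau_0=0$ and $f$ is affine. The same conclusions hold with independent centered response noise of fixed variance.

*Proof.* Corollary 1 applies, and $\lambda_1$ is bounded. Put $a=\gamma_d/(\gamma_d+\tau_*)$. Then
$$t_*^2=a^2d\,(1+o_P(1))+O_P(1),\qquad k_*=ad+O(1).$$
Since $t_*\to\infty$, these give $a\sqrt d\sim t_*$ and $k_*\sim t_*\sqrt d$. Equation (3) now gives $t_*^2\sim(2\alpha-1)\log d$. Hence $a\to0$, $\tau_*\to\tau_0$, and $\kappa_*\to\infty$. The theorem gives the limit for $K$.

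On $H$, the first $q$ coordinates have mean $\Lambda(\Lambda+\tau_*I)^{-1}y'$ and covariance $\Lambda+O_P(t_*^{-2})$. This gives the limit for $\hat f$. Response noise does not change it, because $\|w\|\to0$.

By continuity, consistency is equivalent to
$$f(z)=\mathbb Ef\big(\Lambda(\Lambda+\tau_0I)^{-1}z+Z'\big)\quad\text{for all }z.$$
If $\tau_0>0$, the right side has a strictly smaller Lipschitz constant than a nonconstant $f$, so the identity fails.

If $\tau_0=0$, affine functions satisfy the identity. Conversely, it makes each bounded difference $f(\cdot+v)-f$ invariant under convolution with $N(0,j\Lambda)$ for every integer $j\ge1$. Any two fixed translates of this law merge in total variation as $j\to\infty$. Each difference is therefore constant, and $f$ is affine. □

### 6.3 Distribution-Valued Responses

One motivation in [15] is the prediction of cumulative distribution functions, with error measured by the Kolmogorov–Smirnov (KS) distance. Let $x\mapsto F_x$ be such a response. Write $\hat F$ for its Delaunay prediction at $y$ and $F_H$ for its conditional mean on $H$.

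**Corollary 3** Assume (4), and let $x\mapsto F_x$ be $L$-Lipschitz in the KS distance. With probability at least $1-n\bar\Phi(\|\xi\|)-C/t_*$,
$$\sup_z|\hat F(z)-F_H(z)|\le C\delta L\sqrt{\lambda_1}+1/t_* .$$

*Proof.* Let $J=\lceil t_*\rceil$, and let $z_j$ be a $j/J$ quantile of $F_H$ for $0<j<J$. Apply the theorem to the $2(J-1)$ Lipschitz functions $x\mapsto F_x(z_j)$ and $x\mapsto F_x(z_j-)$. Take a union bound, counting the event $y\in\mathcal P$ once. Monotonicity extends the estimate to all $z$ with additional error $1/J$. □

## 7 Discussion

For Gaussian data, the theorem supports the suggestion in [15] that sparsity helps interpolation tolerate noise. The nearest face has many vertices and its weights are spread over them, so the method averages even though it interpolates. This can succeed where bounds based on distance give no information. In Corollary 2 with $\gamma_d=d^{-1/2}$, the distance from the query to the nearest data point diverges, yet every affine function of the relevant features is learned.

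The theorem also identifies two sources of bias. The first is shrinkage. The whitened query has squared length near $d$, while its shrunken version has squared length $t_*^2\le2\log n$. Other convex combination rules cannot do better on average over linear targets. If the weights do not depend on the responses and the gradient is standard Gaussian, the noiseless mean squared error is $\|y-\sum_iw_ix^{(i)}\|^2$, which the projection minimizes. This comparison covers the modified Shepard, box spline, and Voronoi interpolants of [15].

The second source of bias is a loss of locality. In Corollary 2 with $q=1$, $\Lambda=1$, and $\tau_0=0$, the function $\sin x_1$ is predicted as $\exp(-1/2)\sin y_1$. This remains true however small the positive variance $\gamma_d$ is. Nearly constant features can therefore change the prediction by a fixed amount, which is a reason to remove them before triangulating.

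The results have limits. The exact formula uses Gaussian data, and no claim is made for other distributions or for predictions inside the hull. The constants are not evaluated, and $\delta$ decreases no faster than a constant times $(\log n)^{-1/2}$. The theorem therefore describes a mechanism rather than giving numerical guarantees for the data sets in [15], which are not Gaussian and have at most 28 dimensions.

## 8 Conclusion

This paper gives an exact law for the face of a Gaussian polytope nearest to a point. From that law it derives a nonasymptotic description of Delaunay interpolation outside the convex hull, valid under (4) for every positive definite covariance. For Gaussian data and queries with $d\ll n\le e^{cd}$ and $c<1/2$, the interpolant of a Lipschitz function performs ridge shrinkage followed by averaging over a hyperplane, and the noise in its predictions vanishes.
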